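# Tight Approximation Factors for Metric Anonymity from Small Summaries in MapReduce

Claude

*Autonomous unpublished manuscript*

## Abstract

The *r*-gather problem asks for clusters of at least *r* points with minimum radius, and (*r*, ε)-gather also allows ε*n* outliers. A common MapReduce approach works in *exchanges*: every server sends a small summary to a coordinator and receives a reply. We ask which approximation factors such algorithms can reach in general metrics.

With one exchange, the best factor is exactly 6 for deterministic algorithms and exactly 4 for randomized ones. The randomized algorithm estimates counts by sampling, yet with high probability no cluster falls even one point short of *r*.

With any constant number of exchanges greater than one, the best deterministic factor is exactly 4. This lower bound also holds for *k*-center. All the upper bounds extend to (*r*, ε)-gather, with summaries that grow linearly in the number of outliers.

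## 1 Introduction

One way to publish records anonymously is to replace each by the center of a large group of similar records. Aggarwal et al. [1] formalized this as **r-gather**. They gave a 2-approximation, which is optimal unless P = NP, and a 4-approximation for the version with outliers.

**Definition 1.1** *Let $P$ be a set of $n\ge r$ points with metric $d$. An r-gather assigns each point to one center in $P$, so that each center in use receives at least $r$ points. An (r, ε)-gather may leave up to $z=\lfloor \epsilon n\rfloor<n$ points unassigned. The radius is the largest distance from a point to its center, and $R^*$ is the minimum radius.*

There are at most $k=\lfloor n/r\rfloor$ clusters. Our algorithms also work when a smaller bound $k$ is prescribed, which is the problem called lower-bounded or private $k$-center [15].

Bateni et al. [5] gave constant-factor distributed algorithms for clustering with size constraints, using weighted representatives called mapping coresets. Aghamolaei, Ghodsi and Miri [3] studied *r*-gather in MapReduce. They stated a lower bound of 2, and deterministic factors $3+\epsilon$ without outliers and $7+\epsilon$ with outliers in $O(1/\epsilon)$ rounds. Later work treats Euclidean inputs [6, 9].

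For $k$-center without size constraints, one exchange gives factor 4 [13]. Chiplunkar et al. [7] proved this optimal for a class of one-exchange algorithms. Randomization and more rounds give $2+\epsilon$ [11].

We determine how the factor for *r*-gather depends on interaction and randomness. Table 1 lists the results. To our knowledge, no lower bound above 2 was known for *r*-gather in this setting, and no one-exchange algorithm with a factor below 6.

**Table 1:** Results for *r*-gather on $p$ servers. Every lower bound covers all messages of size polynomial in $k$, $p$ and $\log n$. Theorem 11 gives the same factors with outliers.

| Algorithm | Exchanges | Optimal factor | Words per message | Lower bound | Upper bound |
|---|---|---|---|---|---|
| deterministic | 1 | 6 | $O(k)$ | Thm. 1 | Thm. 5 |
| randomized | 1 | 4 | $O(k^3\log^2 n)$ | Thm. 2 | Thm. 10 |
| deterministic | any constant $\ge2$ | 4 | $O(k^3\log^2 n)$ | Thm. 3 | Thm. 10 |

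Theorem 3 implies that the factor $3+\epsilon$ of [3] cannot hold in general metrics with the message size stated there. Their analysis takes a greedy cover of radius $R^*$ to have at most $k$ points, which fails when a server holds the leaves of a star. The theorem likewise rules out the deterministic factor 2 for $k$-center stated in [2].

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$.

### 2.1 MapReduce

The input is split arbitrarily into sets $P_1,\dots,P_p$, one per server. The parameters $n,p,r,k,z$ are public. Points have identifiers that carry no metric information. A machine can evaluate $d(x,y)$ only if it holds both points.

In an **exchange**, every server sends the coordinator some of its points and some additional bits, and the coordinator replies. After the last exchange, each server assigns its own points to centers that it holds. A word is a point, a distance, or $O(\log n)$ bits. The algorithms of [2, 3] have this form.

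The lower bounds allow unlimited computation and unlimited replies. In proving them we may therefore assume that the coordinator forwards every message to every server. They do not apply to algorithms that redistribute the whole input.

### 2.2 k-Center

The greedy algorithm GMM [10] starts with any point of a set $S$ and repeatedly adds the point farthest from those chosen. We run it until $k+1$ points are chosen or $S$ is exhausted. Its *covering radius* is the largest distance from a point of $S$ to the chosen set. This is 0 if $S$ is exhausted, and otherwise at most the distance between any two chosen points.

Fix an optimal solution and put $D=2R^*$. Points in one optimal cluster are within distance $D$ of each other. By the pigeonhole principle, **if GMM chooses no outlier, its covering radius is at most $D$**.

## 3 Lower Bounds

This section has no outliers.

### 3.1 One Deterministic Exchange

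**Theorem 1** *For every $s\ge1$, a deterministic one-exchange algorithm that sends at most $s$ points per server has approximation factor at least 6. This holds with 46 servers of $30s$ points each, and with any number of additional bits.*

**Proof.** Let $r=406s$. Since $n=1380s$, a solution has at most three centers. The servers are:

- 14 *sink servers* and two servers $O_1,O_2$, in which all internal distances are 1;
- servers $U_1,U_2,V_1,\dots,V_{28}$, in which all internal distances are 2.

These distances determine the messages. We may assume that each server sends exactly $s$ points. Call those points *visible* and the rest *hidden*.

Let $B_j$ and $H_j$ be the visible and hidden points of $V_j$, and let $B=\bigcup_j B_j$. Let $W_i$ be the visible points of $O_i\cup U_i$. Fix a hidden sink point $o_0$ and hidden points $o_1\in O_1$, $o_2\in O_2$.

Form a graph with the internal distances as edges. Add edges of length 1 between all sink points, from $o_0$ to $B$, from $o_1$ to $U_1$, and from $o_2$ to $U_2$. Add all edges of length 4 between any two of the sets $B,W_1,W_2$.

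An input $I(i,G,\lambda)$ is specified by $i\in\{1,2\}$, a set $G\subset[28]$ of size 14, and numbers $\lambda_j\in\{2,4,6\}$ for $j\in G$, any two of which differ by at most 2. Put $i'=3-i$, and add the following edges.

- For $j\in G$, join $H_j$ to $o_i$ with length 1 and to $W_{i'}$ with length $\lambda_j$.
- For $j\notin G$, join $H_j$ to $o_{i'}$ with length 1.

The metric is the shortest-path distance, truncated at 6. It preserves the internal distances. The centers $o_0,o_1,o_2$ give an *r*-gather of radius 1.

The distances from visible points are as follows. The omitted hidden points of $O_1,O_2,U_1,U_2$ create no shortcuts.

| from \ to | $o_0$ | other sink | $B$ | $W_i$ | $W_{i'}$ | $H_j,\ j\in G$ | $H_j,\ j\notin G$ | $o_i$ | $o_{i'}$ |
|---|---|---|---|---|---|---|---|---|---|
| sink | 1 | 1 | 2 | 6 | 6 | 4 | 4 | 5 | 5 |
| $B_l,\ l\in G$ | 1 | 2 | 2 | 4 | 4 | 4 (2 if $j=l$) | 4 | 3 | 5 |
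| $B_l,\ l\notin G$ | 1 | 2 | 2 | 4 | 4 | 4 | 4 (2 if $j=l$) | 5 | 3 |
| $W_i$ | 5 | 6 | 4 | $\le2$ | 4 | 2 | 6 | 1 | 5 |
| $W_{i'}$ | 5 | 6 | 4 | 4 | $\le2$ | $\lambda_j$ | 2 | $\min(5,1+\min\lambda)$ | 1 |

Distances among visible points do not depend on the input, and neither does the output of a sink server. The output of $V_j$ depends only on its *state* $(d(H_j,W_1),d(H_j,W_2))$.

Suppose the algorithm returns an *r*-gather of radius less than 6 on all these inputs. Outside $\bigcup_{j\in G}H_j$, only points of $O_1,O_2,U_1,U_2,B$ and $\{o_0\}$ can be at distance less than 6 from $W_i$. There are at most $149s$ of them. Hence:

($*$) If a center in $W_i$ is used on $I(i,G,\lambda)$, then at least $257s$ points of $\bigcup_{j\in G}H_j$ are assigned to $W_i$.

Let $E$ contain the centers used by sink servers, and those used by any $V_j$ in state $(2,6)$ or $(6,2)$. For any $G'$, all these states occur in the two inputs $I(1,G',6)$ and $I(2,G',6)$, where 6 denotes the constant function. So $|E|\le6$, and we can choose $G$ with $B_j\cap E=\emptyset$ for all $j\in G$.

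Fix $i$, and let $c$ be the center of a hidden point $u\in U_i$ on $I(i,G,6)$. The servers $O_1,O_2,U_1,U_2$ hold fewer than $r$ points in total, so some other server also uses $c$. Thus $c\in E$ and $c$ is visible. For $x\notin O_i\cup U_i$ we have $d(u,x)=\min(6,1+d(o_i,x))$. The table and the choice of $G$ now force $c\in W_i$.

By ($*$), some $V_j$ with $j\in G$ uses a center in $W_i$. Keep $\lambda_j=6$ and change the other values to 4. The output of $V_j$ is unchanged, so ($*$) applies again. Since $|H_j|=29s$, another server $V_{j'}$ with $j'\in G$ uses a center in $W_i$.

Now keep $\lambda_{j'}=4$ and change all other values to 2. Once more ($*$) applies. The other servers of $G$ are now in state $(2,2)$, and they assign at least $228s$ hidden points to $W_i$.

This holds for both values of $i$. So, in state $(2,2)$, the servers of $G$ assign at least $228s$ hidden points to $W_1$ and at least $228s$ to $W_2$. They have only $406s$ hidden points, a contradiction. □

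### 3.2 One Randomized Exchange

The next theorem is the analogue for *r*-gather of the $k$-center bound in [7].

**Theorem 2** *Consider a randomized one-exchange algorithm that sends at most $s$ points per server. On some input with 90 servers of $100s$ points each, it returns an r-gather of radius less than $4R^*$ with probability less than $1/2$.*

**Proof.** Let $w=100s$ and $r=30w$. Split the servers at random into groups $G_1,G_2,G_3$ of size 30, with indices taken modulo 3. In each $G_i$, pick two different random servers and a random point on each. Call these points $u_i$ and $o_{i+1}$. The six picked points are *special*.

Join two points with length 2 if they share a server or if neither is special. Join $o_i$ with length 1 to every point of $G_i$ except $o_{i+1}$. In the shortest-path metric, $R^*\le1$ and all distances inside a server are 2. A point at distance less than 4 from $u_i$ lies in $G_i$ or on the server of $o_i$.

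Fix the random bits of the algorithm. This fixes the messages. Let $E$ be the set of centers that receive at least $24w$ points on the input where all distances are 2. Then $|E|\le3$.

A special point is sent with probability at most $0.06$. If none is sent, the 84 servers without special points see only the distance 2. In that case every center of a feasible output is in $E$.

For radius less than 4, either $E$ meets a server holding some $o_i$, or $E$ meets all three groups. These events have probabilities at most $3\cdot\frac3{90}$ and $\frac{60}{89}\cdot\frac{30}{88}$. The three probabilities sum to less than $0.4$. Averaging over the random bits completes the proof. □

### 3.3 Constantly Many Deterministic Exchanges

Here we measure messages in bits, and a sent point costs the bits of its identifier.

**Theorem 3** *Fix $t\ge1$ and $\ell\ge3$, and let $K=20\ell(t+1)$. For infinitely many $p$, there are $n=p^{O(1)}$ and $r\ge n/K$ such that every deterministic $t$-exchange algorithm with factor less than 4 sends a message of $\Omega(p^{\ell-2})$ bits. The same holds for $K$-center.*

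Since $\ell$ is arbitrary, no polynomial in $k$, $p$ and $\log n$ suffices.

**Proof.** Let $h$ be a large multiple of $4\ell$, and let $p=4h+1$. Let $\mathcal A$ be the family of $\ell$-subsets of $[h]$, and $N=|\mathcal A|$. Suppose all messages have at most $b$ bits. We may assume $tb\le N$, since otherwise the bound holds.

*A communication problem.* Call the $2h$ elements of $[h]\times\{0,1\}$ *rows*. There are $q=2h+2$ players, who write on a shared board. Each row $j$ is a player holding $Y_j\subseteq\mathcal A$, and two more players hold $X_0,X_1\subseteq\mathcal A$. They must accept if all $q$ sets have a common element, and reject if the sets are pairwise disjoint.

A deterministic protocol needs $N/q$ bits, by the following argument of Alon, Matias and Szegedy [4]. The inputs with a given rejecting transcript form a product set. So for each $a\in\mathcal A$, some player holds $a$ in none of these inputs. The transcript therefore covers at most $(q-1)^N$ of the $q^N$ ordered partitions of $\mathcal A$, and there are at least $(q/(q-1))^N\ge2^{N/q}$ transcripts.

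*Complementary sets.* We use a set system of the kind used by Nisan [14] for set cover. For each $a\in\mathcal A$, let $S_{a,0}$ contain one random row from each pair $\{(u,0),(u,1)\}$, and let $S_{a,1}$ be its complement.

Take at most $K$ of these sets, no two complementary. Independently for each $u$, they miss a row of the pair with probability at least $2^{-K}$. There are at most $(2N+1)^K=h^{O(1)}$ such families. By the Chernoff bound, for large $h$ we can fix the sets so that **every such family misses more than $K+2^K$ rows**.

*The points.* Let $w=2N\binom hK$ and $r=hw/(4\ell)$. Each server has $w$ points in each of $t+1$ *initial layers*, numbered $1,\dots,t+1$. In one initial layer:

- the server of row $j$ has $2N$ *clients* of type $(j,Z)$ for each $K$-subset $Z$ of $[h]$;
- the server $(\sigma,\beta)$, for $\sigma\in[h]$ and $\beta\in\{0,1\}$, has $w/N\ge2N$ *facilities* of type $(\sigma,\beta,a)$ for each $a\in\mathcal A$;
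- one more server has $w$ *hubs*.

Thus $n=p(t+1)w$ and $n/r\le K$. Consider two conditions on a client $(j,Z)$ and a facility $(\sigma,\beta,a)$:

1. $\sigma\notin Z$, or some member of $Y_j$ is a subset of $Z$;
2. $a\in X_\beta$ and $j\in S_{a,\beta}$.

The two points are *linked* if both conditions hold, and *near* if at least one holds. Every hub is linked and near to every facility. No other pairs are linked or near. Condition 1 does not involve $a$, and condition 2 does not involve $Z$. So if $x$ is linked to $y$, then $x$ is near every point on the server of $y$.

Given a layer for each point, define the distance between distinct points by the first rule that applies:

$$d(x,y)=\begin{cases}1&\text{if they are linked and in the same layer,}\\2&\text{if they share a layer or a server,}\\3&\text{if they are near,}\\4&\text{otherwise.}\end{cases}$$

This is a metric. Two steps of length 1 stay in one layer. A step of length 1 followed by a step of length 2 either stays in one layer or ends at a point near the start.

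*The simulation.* We choose the layers as the algorithm runs. A point first sent in exchange $i$ moves to layer $i$ if its initial layer is greater than $i$. All other points keep their initial layers.

After $i$ exchanges, all sent points are in layers $1,\dots,i$, and the membership of these layers never changes again. Distances inside a server are always 2. So later moves change no distance that a machine has already seen, and the run is the true run on the final metric.

Each row player simulates its server. The holder of $X_\beta$ simulates the servers $(\sigma,\beta)$, and the holder of $X_0$ also simulates the hub server. They write all messages on the board. With each sent client they write whether $Z$ contains a member of $Y_j$. With each sent facility they write whether $a\in X_\beta$. This determines every distance that a simulated server can evaluate.

At the end, each row reports whether it uses at most $K$ centers and assigns all its points at distance less than 4. If so, it lists its centers. The players accept if every report is positive and at most $K$ distinct centers are listed. They have written $O(tpb+p\log n)$ bits.

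A server sends at most $N$ points in total. So at least half of the points of each type in each initial layer are never sent and stay in that layer.

*Suppose all sets contain $a$.* In each layer, open one hub and one facility $(\sigma,\beta,a)$ for each $\sigma\in a$ and $\beta\in\{0,1\}$. Every client $(j,Z)$ is linked to one of these facilities: take the $\beta$ with $j\in S_{a,\beta}$, and take $\sigma\in a\setminus Z$, or any $\sigma\in a$ if $a\subseteq Z$.

For $h\ge2K\ell$, at least half of the sets $Z$ are disjoint from $a$. Thus, for each $\beta$, at least $hw/4=\ell r$ clients in the layer are linked to all $\ell$ open facilities with that $\beta$. So each open facility can receive $r$ clients. Assign the facilities of the layer, of which there are at least $hw$, to the open hub. Assign the hubs of the layer to an open facility.

Hence $R^*\le1$. The algorithm returns radius less than 4 with at most $K$ centers, and the players accept.

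*Suppose the sets are pairwise disjoint.* Assume that the players accept, with listed centers $C$. Choose a $K$-set $Z$ containing the index $\sigma$ of every facility in $C$.

Consider the sets $S_{a,\beta}$ of those facilities in $C$ that have $a\in X_\beta$. No two are complementary, because $X_0\cap X_1=\emptyset$. So they miss more than $K+2^K$ rows. At most $K$ rows hold a point of $C$. Since the $Y_j$ are disjoint, at most $2^K$ rows have a member of $Y_j$ inside $Z$. Choose a missed row $j$ of neither kind, and an unsent client $(j,Z)$ in layer $t+1$.

The center of this client comes from another server. It was therefore sent, and lies in a layer at most $t$. It is not near the client, because both conditions fail for every facility in $C$. Their distance is 4, a contradiction.

The protocol is thus correct, so $tpb+p\log n=\Omega(N/q)$. This gives $b=\Omega(p^{\ell-2})$. The solution of radius 1 above has $(2\ell+1)(t+1)\le K$ centers, so the proof also applies to $K$-center. □

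## 4 r-Gather in MapReduce

Algorithm 1 chooses centers from the GMM points and calls a *decider* to enforce the cluster sizes. The decider either fails or returns *quotas*, which say how many points each part of each server gives to each center.

The *candidate radii* are all radii sent by the servers, together with the numbers $d(x,y)$ and $d(x,y)/2$ for received points $x,y$. Our deciders depend on their parameter $\rho$ only through the set of candidates that are at most $\rho$.

**Algorithm 1** r-Gather

```
Input: sets P_j for j ∈ [p]
Output: an r-gather
   ▷ parallel in all servers
1: T_j = GMM(P_j), with covering radius δ_j
2: send T_j, δ_j and the summary required by the decider
   ▷ sequential in the coordinator
3: Q = the union of the sets T_j, in a fixed order
4: for each candidate ρ ≥ max_j δ_j, in increasing order do
5:     C = the greedy maximal subset of Q with pairwise distances > ρ
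6:     if |C| ≤ k and Decider(C, ρ) returns quotas then
7:         send C, ρ and the quotas to all servers, and exit the loop
   ▷ parallel in all servers
8: fill the quotas, then assign each remaining point to its nearest center
```

Call a set $C\subseteq Q$ *spread* if its points belong to distinct optimal clusters. A decider has **stretch** $\alpha$ if:

- whenever it returns quotas for $(C,\rho)$, the servers can fill them so that each center receives its own $r$ points within distance $\alpha\rho$;
- it returns quotas for $(C,D)$ whenever $C$ is spread.

**Lemma 4** *With a decider of stretch $\alpha\ge2$, Algorithm 1 is a $2\alpha$-approximation.*

**Proof.** Every $\delta_j$ is at most $D$. At $\rho=D$, the set $C$ is spread, so line 6 succeeds. The largest candidate not exceeding $D$ behaves in the same way. Hence the loop stops with $\rho\le D$.

Quota points are within $\alpha\rho$ of their centers. Every other point is within $\rho$ of $Q$, and thus within $2\rho$ of $C$. □

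### 4.1 A Decider with Stretch 3

This decider combines mapping coresets [5] with the flow computation of [1].

**Theorem 5** *There is a deterministic one-exchange 6-approximation for r-gather with $O(k)$ words per message and polynomial running time.*

**Proof.** Server $j$ maps each point to a nearest point of $T_j$, its *representative*. It sends the number of points mapped to each representative. The coordinator treats these numbers as supplies and gives each center demand $r$. A representative may supply any center within distance $2\rho$. An integral flow that meets all demands gives the quotas.

Since $\delta_j\le\rho$, quota points are within $3\rho$ of their centers. If $C$ is spread and $\rho=D$, each center $c$ can be supplied by its own optimal cluster, whose representatives are within $2D$ of $c$. So the stretch is 3, and Lemma 4 applies. □

### 4.2 A Decider with Stretch 2

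The previous decider pays twice for the distance from a point to its representative. Sampling can avoid one payment, but it gives only approximate counts. We therefore split each server into highly connected pieces. In such a piece, enlarging a nonempty ball either captures the whole piece, whose size is known exactly, or gains more points than the sampling error.

#### 4.2.1 Robust Pieces

A set $X$ of vertices in a graph is **κ-robust** if $|X|\ge\kappa$ and $X$ has no *split*. A split is a partition $X=L\cup S\cup M$ with $L,M$ nonempty, $|S|<\kappa$, and no edge between $L$ and $M$. A clique with at least $\kappa$ vertices is κ-robust. Finding highly connected subgraphs by repeated splitting goes back to Mader [12].

**Algorithm 2** Pieces

```
Input: the points P_j of one server
Output: a weighted sample of each piece
1: V = P_j
2: while V is not empty do
3:     κ = ⌈|V|/(2k)⌉
4:     find the least τ ≥ 0 such that the graph joining points of V
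       at distance ≤ τ has a κ-robust set X
5:     m = |X|,  s = ⌈9(k+3)(m/κ)² ln(2n)⌉
6:     if s ≥ m then the sample is X, with unit weights
7:     else draw s independent uniform points of X, and give them
       fixed weights ⌊m/s⌋ or ⌈m/s⌉ that sum to m
8:     output m, κ, τ and the sample
9:     V = V \ X
```

**Lemma 6** *Algorithm 2 runs in polynomial time and outputs $O(k^3\log^2n)$ words. Every piece has $\tau\le D$.*

**Proof.** Some optimal cluster has at least $\kappa$ points in $V$. They form a clique at threshold $D$, so $\tau\le D$.

Let $v$ be the size of $V$ when a piece is found. Then $m/v\le\frac1v+\dots+\frac1{v-m+1}$, so the ratios $m/v$ sum to at most $1+\ln n$. Therefore

$$\sum (m/\kappa)^2\le4k^2\sum(m/v)^2\le4k^2(1+\ln n).$$

Each term on the left is at least 1, so this bounds both the number of pieces and the total sample size as claimed.

For line 4, try each distance as the threshold and start with the set $V$. Look for a split using minimum vertex cuts. If there is none, return the set. Otherwise recurse on $L\cup S$ and $M\cup S$, discarding sets with fewer than $\kappa$ points. Every robust subset lies in one of the two parts, so a robust set is found whenever one exists.

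Give a retained set $Y$ the positive value $|Y|-\kappa+1$. Since $|S|\le\kappa-1$, the values of its retained parts sum to at most its own value. So each recursion depth has at most $v$ sets, and there are at most $v$ depths. □

For a piece $X$ and a set of centers $A$, let $f_X(A,\rho)$ be the number of points of $X$ within distance $\rho$ of $A$. Let $\hat f_X(A,\rho)$ be the total weight of the sample points within that distance. The sample is **accurate for** a set $F$ if

$$|\hat f_X(A,\rho)-f_X(A,\rho)|\le\kappa/3$$

for all $\rho$ and all nonempty $A\subseteq F$ with $|A|\le k$.

Splitting the input and sampling each part uniformly is standard for capacitated $k$-median [8]. There the error is absorbed by the cost. Here it will be absorbed by the connectivity.

**Lemma 7** *With probability at least $1-1/n$, all samples on all servers are accurate for $P$.*

**Proof.** Only line 7 introduces error. Fix a piece, $A$ and $\rho$. The estimate is unbiased, and the squared weights sum to at most $2m^2/s$. By Hoeffding's inequality, the error exceeds $\kappa/3$ with probability at most

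$$2\exp\left(-\frac{s\kappa^2}{9m^2}\right)\le2(2n)^{-(k+3)}.$$

There are at most $n$ pieces and $n^k$ sets $A$. As $\rho$ varies, at most $n$ distinct nonempty subsets of a piece occur. A union bound completes the proof. □

#### 4.2.2 Exact Quotas via Maximum Flow

Fix $C\subseteq Q$ with $|C|\le k$, and a radius $\rho$. Call $c\in C$ *active* for a piece $X$ if $\hat f_X(\{c\},2\rho)\ge2\kappa/3$. For $A\subseteq C$, define

$$g_X(A)=\begin{cases}\min\{m,\ \hat f_X(A,\rho)+\lfloor\kappa/3\rfloor\}&\text{if $A$ contains an active center,}\\0&\text{otherwise.}\end{cases}$$

The coordinator can compute $g_X$. The following bounds have no error term.

**Lemma 8** *If $\tau\le\rho$ and the sample of $X$ is accurate for $Q$, then every $A\subseteq C$ satisfies*

$$f_X(A,\rho)\le g_X(A)\le f_X(A,2\rho).$$

**Proof.** Let $L$ be the points of $X$ within $\rho$ of $A$, and suppose $L\ne\emptyset$. Let $S$ be the points of $X\setminus L$ within $\tau$ of $L$. By robustness, $L\cup S=X$ or $|S|\ge\kappa$. All points of $L\cup S$ are within $2\rho$ of $A$. Hence

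$$f_X(A,\rho)>0\ \Longrightarrow\ f_X(A,2\rho)\ge\min\{m,\ f_X(A,\rho)+\kappa\}\ge\kappa.\tag{1}$$

By (1) and accuracy, every center within $\rho$ of a point of $X$ is active. So if $A$ has no active center, then $f_X(A,\rho)=g_X(A)=0$.

Now let $c\in A$ be active. The left inequality follows from accuracy, because $f_X$ and $\hat f_X$ are integers. For the right inequality there are two cases.

If $f_X(A,\rho)>0$, then $g_X(A)\le\min\{m,f_X(A,\rho)+2\kappa/3\}$, and (1) applies.

If $f_X(A,\rho)=0$, then $\hat f_X(A,\rho)=0$ and $g_X(A)\le\kappa/3$. Since $c$ is active, accuracy gives $f_X(A,2\rho)\ge f_X(\{c\},2\rho)\ge\kappa/3$. □

The decider fails if some piece has $\tau>\rho$. Otherwise it builds a network with a source, a sink, a node for each center, and the following edges.

- The source has an edge of capacity $r$ to each center.
- Each piece $X$ has a node, with an edge of capacity $m$ to the sink.
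- Each sample point of $X$ has a node, with an edge to $X$ whose capacity is its weight. Each center within $\rho$ of that point has an edge of infinite capacity to this node.
- Each piece $X$ has a *reserve* node, with an edge of capacity $\lfloor\kappa/3\rfloor$ to $X$. Each center active for $X$ has an edge of infinite capacity to the reserve.

The decider computes an integral maximum flow and fails if its value is less than $r|C|$. Otherwise the quota $a_{X,c}$ is the flow that $c$ sends to the sample nodes and the reserve of $X$.

**Lemma 9** *If all samples are accurate for $Q$, this decider has stretch 2.*

**Proof.** A center that is not active for $X$ has no edge to its sample nodes or its reserve. So the maximum flow that a set $A$ can send through $X$, ignoring the source edges, is exactly $g_X(A)$.

Suppose quotas are returned. For every piece $X$ and every $A\subseteq C$, Lemma 8 gives

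$$\sum_{c\in A}a_{X,c}\le g_X(A)\le f_X(A,2\rho).$$

By Hall's theorem, the server holding $X$ can give each center $c$ exactly $a_{X,c}$ points within $2\rho$, using no point twice. It finds them by a local matching computation. Each center receives $r$ points in total.

Now let $C$ be spread and $\rho=D$. Every piece has $\tau\le D$ by Lemma 6. The minimum cut has capacity

$$\min_{A\subseteq C}\Big(r|C\setminus A|+\sum_X g_X(A)\Big).$$

The optimal clusters containing the points of $A$ are disjoint and lie within $D$ of $A$. Hence $\sum_Xg_X(A)\ge\sum_Xf_X(A,D)\ge r|A|$, and the flow has value $r|C|$. □

### 4.3 Analysis

**Theorem 10** *With $O(k^3\log^2n)$ words per message, r-gather has*

1. *a randomized one-exchange 4-approximation that runs in polynomial time and succeeds with probability at least $1-1/n$;*
2. *a deterministic two-exchange 4-approximation, whose servers use exhaustive search.*

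**Proof.** Part 1 follows from Lemmas 4, 6, 7 and 9.

For part 2, use the first exchange to collect $Q$ and send it to all servers. A server can now check whether a sample is accurate for $Q$. Such samples exist by Lemma 7, so the server finds them by trying all outcomes of line 7 of Algorithm 2. It sends them in the second exchange, and the rest is unchanged. □

## 5 (r, ε)-Gather in MapReduce

With outliers, GMM may choose points that belong to no optimal cluster. We run it $z+1$ times, so that some run avoids them. We also add a test that bounds the number of unassigned points.

### 5.1 The Algorithm

Server $j$ computes disjoint sets $T_{j,0},\dots,T_{j,z}$. Each is the output of GMM on the points not chosen in earlier runs, and is empty if none remain. Let $\delta_{j,i}$ be the covering radius of run $i$.

The map $\pi_{j,i}$ fixes the points chosen in runs $0,\dots,i$ and sends every other point of $P_j$ to a nearest point of $T_{j,i}$. It moves no point farther than $\delta_{j,i}$. The server sends all the sets and radii, and the number of preimages under $\pi_{j,i}$ of each point of $T_{j,i}$. This takes $O(k(z+1))$ words. Let $Q$ be the union of all the sets.

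A pair $(C,\rho)$ passes the **cover test** if each server $j$ has a run $i_j$ with $\delta_{j,i_j}\le\rho$, and these runs can be chosen so that

$$\sum_j\big|\{x\in P_j:\ d(\pi_{j,i_j}(x),C)\le\rho\}\big|\ge n-z.$$

The coordinator checks this by maximizing each term separately. We make three changes to Section 4.

1. For each candidate $\rho$, in increasing order, the coordinator tries every $C\subseteq Q$ with $|C|\le k$. It stops at the first pair that passes both the cover test and the decider. After the quotas are filled, the remaining points within $2\rho$ of $C$ go to their nearest centers. All other points are unassigned.
2. The decider with stretch 3 uses, on each server, the map $\pi_{j,i}$ with the smallest $\delta_{j,i}$.
3. Algorithm 2 leaves its loop once $|V|\le2z$. Each remaining point is sent as a piece of its own, with $m=\kappa=1$ and $\tau=0$.

### 5.2 Analysis

**Theorem 11** *The factors, numbers of exchanges and success probability in Theorems 5 and 10 also hold for (r, ε)-gather, with at most $z$ unassigned points. Messages grow by $O(kz)$ words, and the coordinator uses $n^{O(k)}$ time.*

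**Proof.** Call the points assigned by the optimal solution *inliers*. On each server, one of the $z+1$ disjoint sets $T_{j,i}$ contains no outlier. For that run, $\delta_{j,i}\le D$ and $\pi_{j,i}$ maps inliers to inliers. In particular, the first decider still has stretch 3 on pairs that pass the cover test.

While $|V|>2z$, more than half of $V$ consists of inliers. So some optimal cluster has at least $\lceil|V|/(2k)\rceil$ points in $V$. Lemma 6 therefore holds with $O(z)$ additional words. Lemmas 7–9 are unchanged, and so is the two-exchange construction.

Let $C$ be a maximal set of inliers of $Q$ with pairwise distances greater than $D$. It is spread, so both deciders accept $(C,D)$. The outlier-free runs map every inlier to an inlier of $Q$, which is within $D$ of $C$. So $(C,D)$ also passes the cover test. As in Lemma 4, the search stops with $\rho\le D$.

For the pair at which it stops, the cover test certifies that at least $n-z$ points are within $2\rho$ of the centers. All these points are assigned. The decider gives each center $r$ points within $\alpha\rho$. The radius is at most $\alpha D$, which is $6R^*$ for $\alpha=3$ and $4R^*$ for $\alpha=2$. □

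## 6 Conclusion and Open Problems

With one deterministic exchange, the anonymity constraint raises the factor from the 4 available for $k$-center to exactly 6. Either randomness or a second exchange removes this loss. No further constant number of deterministic exchanges improves the factor, for either problem.

We have not optimized the message size in Theorem 10, and we do not know whether it can be nearly linear in $k$. We also leave open whether the deterministic 4-approximation and the algorithms with outliers can run in polynomial time. Finally, Theorem 3 excludes messages of $n^{c}$ bits only for a constant $c$ that shrinks with $t$. The full trade-off between $c$, $t$ and the factor remains to be determined.
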